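# A Short Identifiability Proof for Multi-Domain LiNGAM for Latent Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeng et al. [2021] introduced multi-domain linear non-Gaussian acyclic models for latent factors (MD-LiNA). Their main theorem states that the factor loadings and the causal effects among the factors of interest are identifiable. Its proof relies on Triad constraints, the Darmois–Skitovich theorem and an earlier identifiability result based on noisy independent component analysis. We give a self-contained proof of about one page, whose only analytic step is a rank comparison for a Hessian of the log-characteristic function. We also show that the published statement needs a proviso: it fails for certain loadings, forming a null set, unless the pure measurement variables are known. We describe these exceptions exactly and prove the theorem in every other case, with the scale ambiguity of the loadings reduced to signs.

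## 1 Introduction

Many causal questions concern quantities that can be observed only through noisy indicators. Before estimating the relations among such latent factors, one needs to know that the distribution of the indicators determines them.

Existing answers use either covariances or non-Gaussianity. With covariances, Silva et al. [2006] locate the factors and recover an equivalence class of graphs. With non-Gaussianity, Shimizu et al. [2009] recover a single graph from three pure indicators per factor, by reduction to noisy Independent Component Analysis (ICA). Cai et al. [2019] work with two pure indicators by means of Triad constraints. Zeng et al. [2021, Theorem 1] combine the last two results to identify MD-LiNA. In a related multi-domain model, Sturma et al. [2023] apply ICA and then recognize pure indicators as proportional rows of the mixing matrix.

These non-Gaussian arguments import their hardest step, which is the Darmois–Skitovich theorem or the identifiability of ICA. There are two established ways to supply it.

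The classical way uses the characterization theory of Kagan et al. [1973]. Forré [2026] gives a complete account, Gaussian noise included, based on finite differences and Marcinkiewicz's theorem.

The shorter way uses the Hessian of the log-density or log-characteristic function [Yeredor, 2000; Theis, 2004]. The simplest version we know, by Hyvärinen et al. [2023, Section 3.2], treats square, noise-free mixtures. It whitens the data, finds a point where the Hessian has distinct eigenvalues, and invokes uniqueness of the eigendecomposition. Unknown noise obstructs whitening, so Goyal et al. [2014] cancel the noise by subtracting Hessians and then diagonalize. Kumar et al. [2024] use a similar correction.

In this paper, we evaluate the Hessian difference at a point where only one source contributes. The result has rank one, and this alone forces every competing model to contain the same mixing column. Our contributions are as follows.

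- We prove the identifiability of MD-LiNA from textbook properties of characteristic functions and linear algebra. No Triad constraints, characterization theorems, whitening, dimension reduction or eigenvalues are needed. The number of factors need not be known.
- We determine exactly when the published statement holds, and show that the loadings are then determined up to order and sign.

Several ingredients are borrowed. The Hessian identity and its use to detect non-Gaussianity come from the works just cited. Rank-one matrices are also used to find mixing columns in cumulant-based ICA [De Lathauwer et al., 2007]. The use of proportional rows follows Sturma et al. [2023], and the final permutation argument is that of Shimizu et al. [2006]. We prove each of these where it is needed.

## 2 Problem Formalization

We use the model of Zeng et al. [2021]. In domain $m=1,\dots,M$, the $q_m$ latent factors and the observed variables satisfy

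$$
f^{(m)}=B^{(m)}f^{(m)}+\varepsilon^{(m)},\qquad x^{(m)}=G^{(m)}f^{(m)}+e^{(m)}. \tag{1}
$$

The entries of $\varepsilon^{(m)}$ and $e^{(m)}$ are mutually independent with mean zero, and each factor has unit variance. An observed variable, or its row of $G^{(m)}$, is *pure* if that row has exactly one non-zero entry, and *impure* if it has more. Two vectors are *proportional* if each is a non-zero multiple of the other.

The domains are coded in a common space, as recalled in Supplementary Materials (SM) A. With $\bar B$ and $\bar G$ the block diagonal matrices formed from the $B^{(m)}$ and $G^{(m)}$,

$$
\bar f=\bar B\bar f+\bar\varepsilon,\qquad \bar x=\bar G\bar f+\bar e. \tag{2}
$$

The entries of $\bar e$ are uncorrelated with one another and with $\bar f$. The $\tilde q$ factors of interest $\tilde f$ and their effect matrix $\tilde B$ satisfy

$$
\bar f=H\tilde f, \tag{3}
$$

$$
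\tilde B=(H^TH)^{-1}H^T\bar BH. \tag{4}
$$

We choose units so that each $\tilde f_k$ has variance one. No two of them are multiples of each other; this is automatic in the coding of Zeng et al. (SM A).

**Definition 1 (MD-LiNA).** The model is given by Eqs. (1)–(4) and the following assumptions.

- **A1.** The graph with an edge $l\to k$ whenever $b^{(m)}_{kl}\ne0$ is acyclic, and every $\varepsilon^{(m)}_k$ is non-Gaussian. Constants count as Gaussian.
- **A2.** The errors $e^{(m)}$ are Gaussian.
- **A3.** Every factor $f^{(m)}_k$ is the parent of at least two pure variables.
- **A4.** $H$ has exactly one non-zero entry in each row and no zero column.

A single domain satisfying A1–A3 is a *LiNA model*, and we then drop the superscripts.

A square matrix is *monomial* if it has exactly one non-zero entry in each row and column. It is a *signed permutation* if these entries are $\pm1$. For a signed permutation $S$, replacing $f$ by $S^Tf$ turns $(G,B)$ into $(GS,S^TBS)$ and leaves $x$ unchanged. An effect matrix is therefore called *fully identifiable* when it is determined up to this renaming and reorientation of the latent variables.

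## 3 Model Identification

We compare the true model with a competing one, marked by primes. A1–A4 alone do not always force them to agree, as Example 1 in SM B shows. Either of the following provisos is enough.

- **P1.** The two models have the same set of pure variables.
- **P2.** No two impure rows of the true loading matrix are proportional.

P1 holds when the pure variables are known beforehand, as Zeng et al. assume in their experiments. P2 needs no prior knowledge and does not restrict the competing model. It holds when all variables are pure, and for almost all loadings with any given zero pattern.

**Lemma 1.** *Suppose that two LiNA models give $x$ the same distribution, and that P1 or P2 holds. Then they have the same number of factors, and $G'=GS$ and $B'=S^TBS$ for a signed permutation $S$.*

The proof is in SM C.1. The multi-domain theorem follows by a covariance computation.

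**Theorem 1.** *Suppose that two MD-LiNA models give the same distribution to each $x^{(m)}$ and to $\bar x$, and that P1 or P2 holds in each domain. Then there are signed permutations $\bar S$ and $\tilde S$ with*

$$
\bar G'=\bar G\bar S,\qquad H'=\bar S^TH\tilde S,\qquad \tilde B'=\tilde S^T\tilde B\tilde S.
$$

*In particular, $\bar G$ is identifiable up to the order and signs of its columns, and $\tilde B$ is fully identifiable.*

*Proof sketch.* In one domain, write $x=A\varepsilon+e$. The Hessian of the log-characteristic function, minus its value at zero, is $ADA^T$ with $D$ diagonal. At suitable points it has rank one, and there it reveals a column of $A$. The pure rows then determine $G$, and acyclicity determines $B$. Finally, covariances of pure variables determine $\operatorname{Cov}(\bar f)$, hence $H$ and $\tilde B$. Complete proofs are in SM C.

The proviso costs no generality. Permuting and scaling columns preserves purity, so the conclusion of Zeng et al. itself implies P1. Theorem 1 thus proves their conclusion for every pair of models for which it is true.

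One may also read Eq. (3) as holding only for the domain in which an observation was made. SM A treats that reading.

## 4 Conclusions

The identifiability of MD-LiNA reduces to a rank comparison and three short algebraic steps. Each assumption has a visible role. Gaussian errors have a constant Hessian, and non-Gaussian influences do not. Two pure variables fix each factor and its scale, acyclicity matches factors to influences, and A4 lets covariances determine $H$. We have not considered the consistency results that Zeng et al. give for their estimation algorithm.

## Supplementary Materials

SM A discusses the coding, SM B the assumptions, and SM C contains the proofs of Lemma 1 and Theorem 1. SM C can be read directly after Section 3.

### A: Codings of Multi-Domain Data

**Zero padding.** In the coding of Zeng et al., an observation comes from domain $m$ with some frequency $w_m>0$, and the coordinates of all other domains are set to zero. The entries of $\bar e$ are then uncorrelated with one another and with $\bar f$. Moreover,

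$$
\operatorname{Cov}(\bar f)=\operatorname{Diag}\big(w_1\operatorname{Cov}(f^{(1)}),\dots,w_M\operatorname{Cov}(f^{(M)})\big)
$$

is non-singular. By Eq. (3), $H$ has full row rank, so it is monomial by A4. Hence $\operatorname{Cov}(\tilde f)$ is non-singular too. Taken literally, this coding allows no factor of interest to be shared between domains. We therefore also cover two readings that allow sharing.

**Stacking.** Suppose all domains are measured on the same units, with errors independent of one another and of all factors. Let $\bar x$ and $\bar f$ be the stacked vectors. Then $H$ may have more rows than columns, and Theorem 1 applies as stated.

**Domain-wise reading.** Let $H^{(m)}$ be the rows of $H$ that belong to domain $m$. Replace Eqs. (3) and (4) by

$$
f^{(m)}=H^{(m)}\tilde f,\qquad \tilde f=\tilde B\tilde f+\tilde\varepsilon\qquad\text{in domain }m,
$$

where the second equation satisfies A1 and the law of $\tilde\varepsilon$ may depend on $m$.

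Some information about overlap is now indispensable, because two identically distributed domains fit both $H=I$ and $H=(I,I)^T$. It suffices that one domain measures every factor of interest. In Figure 1 and the multi-domain experiments of Zeng et al., all domains do.

**Corollary 1.** *Under the domain-wise reading, suppose that two models give each $x^{(m)}$ the same distribution, with P1 or P2 in each domain. Suppose also that each model has a domain measuring all its factors of interest. Then $\bar G'=\bar G\bar S$ for a signed permutation $\bar S$, and $\tilde B'=Q^{-1}\tilde BQ$ for a monomial $Q$. That is, $\tilde B$ is determined up to the names and units of $\tilde f$.*

*Proof.* Lemma 1 gives the first claim and $q'_m=q_m$. Since $\operatorname{Cov}(f^{(m)})$ is non-singular, $H^{(m)}$ has full row rank. So $q_m\le\tilde q$, with equality exactly when domain $m$ measures all of $\tilde f$, and then $H^{(m)}$ is monomial.

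A domain with the largest $q_m$ therefore has this property in both models. For that domain, $\big(G^{(m)},H^{(m)}\tilde B(H^{(m)})^{-1}\big)$ and its primed version are LiNA models of $x^{(m)}$. Apply Lemma 1 to them. ∎

If the effects vary between domains on a common graph, the same proof identifies that graph.

### B: Discussions of Assumptions

P2 is generic. Two proportional impure rows have a common support containing at least two columns, and the corresponding $2\times2$ minor vanishes. For a fixed zero pattern, this confines the loadings to a null set. Nevertheless, the proviso cannot be dropped.

**Example 1.** Let $u$ and $v$ be independent, standardized and non-Gaussian. Put $w=(u+v)/\sqrt2$ and

$$
x=(u,u,v,v,w,w)^T+e,
$$

with independent standard Gaussian errors.

The factors $(u,v)$ give a LiNA model with no edge, in which $x_5,x_6$ are impure. The factors $(u,w)$ give a LiNA model with the edge $u\to w$, in which $x_3,x_4$ are impure because $v=\sqrt2\,w-u$. Thus neither the loadings nor the graph is identifiable. With $M=1$ and $H=I$, this contradicts the unqualified form of Theorem 1 of Zeng et al.

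The next result describes all exceptions. It is not used in SM C.

**Proposition 1.** *Consider a LiNA model with $q$ factors, and put $A=G(I-B)^{-1}$. The conclusion of Lemma 1 fails for some LiNA model with the same distribution if and only if $A$ has $q$ rows such that:*

1. *each is proportional to some other row of $A$;*
2. *at least one belongs to an impure variable;*
3. *after permuting rows and columns, they form an invertible lower triangular matrix.*

*Proof.* In SM C.1, the proviso serves only to show that pure variables of the second model are pure in the first. If the conclusion fails, one of them is therefore impure in the first model. Select it, together with one pure variable of each remaining factor of the second model. By Step 1 there, $A'=AP$ with $P$ monomial, so A3 gives property 1. Up to order and scaling, the selected rows of $A'$ are those of $(I-B')^{-1}$, so acyclicity gives property 3.

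Conversely, order the selected rows and the entries of $\varepsilon$ so that these rows form a lower triangular matrix $L$. Scale the rows of $L$ so that $f'=L\varepsilon$ has unit variances, and let $\Delta$ be the diagonal part of $L$. Put

$$
G'=AL^{-1},\qquad B'=I-\Delta L^{-1},\qquad \varepsilon'=\Delta\varepsilon.
$$

Then Eq. (1) holds with the same $x$, and $B'$ is strictly lower triangular. Each selected variable and its proportional partner are pure in $G'$, so A1–A3 hold. An impure variable has become pure, so $G'$ is not obtained from $G$ by permuting and scaling columns. ∎

### C: Proofs

We use three textbook facts about characteristic functions. They determine distributions, they multiply over independent sums, and they are twice continuously differentiable when variances are finite.

#### C.1 Proof of Lemma 1

Put $A=G(I-B)^{-1}$, so that $x=A\varepsilon+e$. By A3, $G$ has full column rank. Hence the columns $a_1,\dots,a_q$ of $A$ are linearly independent, and the same holds for $A'$.

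**Step 1: $A'=AP$ with $P$ monomial.** Let $\varphi$ and $\varphi_k$ be the characteristic functions of $x$ and $\varepsilon_k$. With $\Sigma=\operatorname{Cov}(e)$,

$$
\varphi(t)=\exp(-t^T\Sigma t/2)\prod_k\varphi_k(a_k^Tt).
$$

We write $\nabla\log\varphi$ for $\nabla\varphi/\varphi$, so no branch of the logarithm is involved. Wherever $\varphi(t)\ne0$,

$$
\nabla^2\log\varphi(t)-\nabla^2\log\varphi(0)=\sum_k\kappa_k(a_k^Tt)\,a_ka_k^T, \tag{5}
$$

where $\kappa_k(s)=(\log\varphi_k)''(s)-(\log\varphi_k)''(0)$. The left side is the same for both models.

Fix $k$. There is an $s$ with $\varphi_k(s)\ne0$ and $\kappa_k(s)\ne0$. Otherwise, $(\log\varphi_k)''$ would be constant on the largest open interval around $0$ where $\varphi_k$ has no zero. On that interval we would have $\varphi_k(s)=\exp(-\sigma^2s^2/2)$, with $\sigma^2=\operatorname{var}(\varepsilon_k)$. This function cannot tend to zero at a finite endpoint, so the interval would be $\mathbb R$ and $\varepsilon_k$ would be Gaussian.

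Choose $t$ with $a_k^Tt=s$ and $a_l^Tt=0$ for all $l\ne k$. Then $\varphi(t)\ne0$, and Eq. (5) for the two models gives

$$
\kappa_k(s)\,a_ka_k^T=A'DA'^T
$$

with $D$ diagonal. The left side has rank one and $A'$ has a left inverse, so $D$ has exactly one non-zero entry. Thus $a_k$ is proportional to a column of $A'$.

Different $k$ give different columns, by linear independence. The same holds with the models exchanged. Hence $q'=q$ and $A'=AP$ with $P$ monomial.

**Step 2: the loadings.** Since $G'=A'(I-B')$, we have $G'=GS$ for the invertible matrix

$$
S=(I-B)^{-1}P(I-B'). \tag{6}
$$

Let $x_i,x_j$ be two pure variables of $f'_k$. Rows $i$ and $j$ of $G=G'S^{-1}$ are both proportional to row $k$ of $S^{-1}$. By P1 or P2, they are pure. So every row of $S^{-1}$ has a single non-zero entry, and $S$ is monomial.

Let $f_l$ be the common parent of $x_i,x_j$ in the first model. Since factors have unit variance,

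$$
g_{il}g_{jl}=\operatorname{cov}(x_i,x_j)=g'_{ik}g'_{jk}=S_{lk}^2\,g_{il}g_{jl}.
$$

Hence $S_{lk}=\pm1$, and $S$ is a signed permutation.

**Step 3: the effects.** Replacing $f'$ by $Sf'$, we may assume $S=I$. Then Eq. (6) reads $I-B=P(I-B')$, with $P$ still monomial. So, for some permutation $\pi$, row $k$ of $I-B$ is proportional to row $\pi(k)$ of $I-B'$.

The former row has $k$-th entry $1$. Hence either $\pi(k)=k$, or $k\to\pi(k)$ is an edge of the second graph. A non-trivial cycle of $\pi$ would thus be a directed cycle, contrary to A1. So $P$ is diagonal. Comparing diagonals gives $P=I$, and therefore $B'=B$. ∎

#### C.2 Proof of Theorem 1

Lemma 1, applied in each domain, gives a signed permutation $\bar S$ with $\bar G'=\bar G\bar S$ and $\bar B'=\bar S^T\bar B\bar S$. Replace $\bar f'$ by $\bar S\bar f'$. This turns $H'$ into $\bar SH'$ and leaves $\tilde B'$ unchanged, so we may assume $\bar G'=\bar G$ and $\bar B'=\bar B$.

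For any $k,l$, possibly equal, A3 supplies distinct pure variables $\bar x_i,\bar x_j$ of $\bar f_k,\bar f_l$. Then

$$
\operatorname{cov}(\bar x_i,\bar x_j)=\bar g_{ik}\,\bar g_{jl}\operatorname{cov}(\bar f_k,\bar f_l),
$$

so both models have the same $\operatorname{Cov}(\bar f)$.

Let $\eta_k$ be the non-zero entry in row $k$ of $H$. By Eq. (3), $\eta_k$ and $\eta_l$ lie in the same column exactly when $\bar f_k$ and $\bar f_l$ have correlation $\pm1$. In that case $\eta_k\eta_l=\operatorname{cov}(\bar f_k,\bar f_l)$. This determines the columns of $H$ up to order and sign, so $H'=H\tilde S$ for a signed permutation $\tilde S$. Eq. (4) now gives $\tilde B'=\tilde S^T\tilde B\tilde S$. ∎

## References

- R. Cai, F. Xie, C. Glymour, Z. Hao and K. Zhang. Triad constraints for learning causal structure of latent variables. *NeurIPS*, 2019.
- L. De Lathauwer, J. Castaing and J.-F. Cardoso. Fourth-order cumulant-based blind identification of underdetermined mixtures. *IEEE Transactions on Signal Processing*, 55, 2007.
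- P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.
- N. Goyal, S. Vempala and Y. Xiao. Fourier PCA and robust tensor decomposition. *STOC*, 2014. arXiv:1306.5825.
- A. Hyvärinen, I. Khemakhem and R. Monti. Identifiability of latent-variable and structural-equation models: from linear to nonlinear. arXiv:2302.02672, 2023.
- A. M. Kagan, Yu. V. Linnik and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.
- S. Kumar, P. Sarkar, P. Bickel and D. Bean. Nonparametric evaluation of noisy ICA solutions. arXiv:2401.08468, 2024.
- S. Shimizu, P. O. Hoyer, A. Hyvärinen and A. Kerminen. A linear non-Gaussian acyclic model for causal discovery. *Journal of Machine Learning Research*, 7, 2006.
- S. Shimizu, P. O. Hoyer and A. Hyvärinen. Estimation of linear non-Gaussian acyclic models for latent factors. *Neurocomputing*, 72, 2009.
- R. Silva, R. Scheines, C. Glymour and P. Spirtes. Learning the structure of linear latent variable models. *Journal of Machine Learning Research*, 7, 2006.
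- N. Sturma, C. Squires, M. Drton and C. Uhler. Unpaired multi-domain causal representation learning. *NeurIPS*, 2023. arXiv:2302.00993.
- F. J. Theis. A new concept for separability problems in blind source separation. *Neural Computation*, 16, 2004.
- A. Yeredor. Blind source separation via the second characteristic function. *Signal Processing*, 80, 2000.
- Y. Zeng, S. Shimizu, R. Cai, F. Xie, M. Yamamoto and Z. Hao. Causal discovery with multi-domain LiNGAM for latent factors. *IJCAI*, 2021. arXiv:2009.09176.
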